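# On Identifying an Entire Latent Network from One Internal Auxiliary

Claude

*Autonomous unpublished manuscript*

## Abstract

An internal auxiliary is an observed source that also enters the mixing function. The existing guarantee for this setting assumes volume-preserving mixing, a known causal graph, and a reparameterization of the hidden sources that does not depend on the auxiliary. We observe that volume preservation cannot replace the last assumption. We then prove that symplectic mixing, the reason Hamiltonian systems preserve volume, gives a much stronger conclusion. For generic mechanisms on any connected Markov network, one observational distribution and **one observed scalar** identify the network and all of its sources among the sparsest models that fit the data. The graph is unknown, the mixing is nonparametric, and the hidden sources need not be conditionally independent given the auxiliary. Sources are recovered up to permutation and canonical transformations within classes of nodes having the same closed neighborhood. This ambiguity is unavoidable for Markov networks, and the conclusion fails without the observed scalar. We also cover observed colliders. For scalar sources with Gaussian momenta, we give explicit conditions for recovery up to permutation, sign, and shift.

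## 1 INTRODUCTION

Causal representation learning (CRL) seeks to recover latent variables and their dependencies from nonlinear observations. A single distribution does not suffice without further assumptions [Hyvärinen and Pajunen, 1999]. The usual remedy is an auxiliary variable that changes the law of the sources but leaves the mixing unchanged [Hyvärinen et al., 2019]. In physical systems, however, the available side information is often part of the state. The measured angle of a robot joint is a source like any other, and it affects the observation directly.

Kim et al. [2026] formalized this setting under the name *internal auxiliaries*. For volume-preserving (VP) mixing and a known graph, they identify the blocks of hidden sources that are conditionally independent given the observed ones. They leave three questions open:

1. Their proof assumes that the map between true and learned hidden sources is the same for every auxiliary value. Can this assumption be removed?
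2. What can be recovered when the hidden sources form one dependent block?
3. What can be proved when an observed source, such as a collider, should not be conditioned on?

We start from their physical motivation. They justify volume preservation by Hamiltonian mechanics, symplectic integrators, and Hamiltonian Monte Carlo. These maps preserve volume because they preserve a symplectic form. Symplectic maps still form an infinite-dimensional class that is closed under composition. They also have a property that VP maps lack: a latent coordinate determines a *direction of motion*, through its Hamiltonian vector field. An observed coordinate therefore lets us vary one source while holding the others fixed. This variation acts as a change of environment for the neighboring sources, which in turn provide environments for their own neighbors.

We make three contributions. (i) We prove that under symplectic mixing one scalar auxiliary generically identifies an entire connected latent network, whatever its size (Thm. 1 and Prop. 2). (ii) We show that volume preservation is insufficient, that the auxiliary cannot be dropped, and that the remaining ambiguity is exact (Props. 1 and 3). (iii) We obtain a guarantee for observed but unselected sources (Cor. 1), and a theorem with explicit hypotheses for scalar sources with Gaussian momenta (Thm. 2). Together these results answer all three questions for symplectic mixing.

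## 2 RELATED WORK

**Latent Dependencies and Causal Structures** The closest result on unknown graphs is that of Zhang et al. [2024]. For $n$ scalar sources with $|E|$ Markov edges and arbitrary smooth mixing, they use $2n+|E|+1$ distributions. They recover the network, and each source up to mixing with neighbors whose closed neighborhoods contain its own. Ng et al. [2025] obtain directed graphs from multiple environments under assumptions on the noise. We adopt the sparsest-network criterion of Zhang et al., and Lemma 2 adapts their combinatorial argument. We restrict the mixing, use one distribution, and leave ambiguity only between nodes with *equal* closed neighborhoods.

**Interventional Approaches** For arbitrary mixing, von Kügelgen et al. [2023] use two perfect interventions per node. Cao et al. [2026] reduce the number of environments to $\lceil\log_2(n+1)\rceil$ by using paired observations of the same unit. Our side information does not grow with $n$.

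**Identifiability via Auxiliaries and Constraints** Single-distribution guarantees are known for conformal mixing of independent sources [Buchholz et al., 2022], piecewise affine mixing of Gaussian mixtures [Kivva et al., 2022, Wu, 2026], and analytic mixing of Laplace-like independent sources [Manring and Huang, 2026]. Buchholz et al. also show that VP mixing is unidentifiable without auxiliaries. Prop. 1 applies their idea of a density-preserving flow within each level of the auxiliary.

**Hamiltonian Models** Symplectic encoders are established architectures [Li et al., 2020, Jin et al., 2020]. Yang et al. [2026] fix a latent phase-space chart by supervising the configuration and velocity. In quantum systems, Burgarth and Maruyama [2009] estimate the couplings of a known network through a small accessible region, and Cotler et al. [2019] ask when locality determines subsystems. These works are conceptual precedents for ours. We know of no earlier theorem that identifies an unknown latent network from one observed scalar under nonparametric mixing.

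## 3 PRELIMINARIES AND PROBLEM FORMULATION

All functions are smooth ($C^\infty$), $[n]=\{1,\dots,n\}$ with $n\ge2$, and hats denote learned quantities.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $\mathbf s_i=(q_i,v_i)\in\mathbb R^2$ | position and momentum of source $i$ |
| $H=-\log p$ | energy of the source density |
| $G=([n],E)$ | Markov network of the sources |
| $N[K]$ | the nodes of $K$ together with their neighbors |
| $\Omega$ | block-diagonal matrix with blocks $\Omega_1=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ |
| $h=\hat g^{-1}\circ g$ | map from true to learned sources |
| $M_{ki}=\partial\hat{\mathbf s}_k/\partial\mathbf s_i$ | $2\times2$ block of $M=\mathbf J_h$ |

**Data Generating Process** The sources $\mathbf s=(\mathbf s_1,\dots,\mathbf s_n)$ have a positive density $p$ on $\mathbb R^{2n}$. Distinct nodes $i,j$ are adjacent in $G$ when $\nabla_i\nabla_jH\not\equiv0$, that is, when they are dependent given all other sources. If $p$ factorizes over a causal DAG $\mathcal G$, then $G$ is a subgraph of its moral graph. We observe

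$$\mathbf x=g(\mathbf s),\qquad \mathbf J_g^\top\Omega\,\mathbf J_g=\Omega, \tag{1}$$

where $g:\mathbb R^{2n}\to\mathbb R^{2m}$ is a proper embedding and $m\ge n$. We call such a mixing *symplectic*. Examples include the time evolution of any complete Hamiltonian system, and the lift $(\mathbf q,\mathbf v)\mapsto(f(\mathbf q),\mathbf J_f(\mathbf q)^{-\top}\mathbf v)$ of any diffeomorphism $f$.

**Definition 1 (Anchor).** *A function of the sources is* local *if it depends only on $\mathbf s_K$, where $|K|=1$ or $N[K]\neq[n]$. An* anchor *is a scalar local function whose gradient is nonzero on a dense set.*

The basic anchor is an observed coordinate, $\phi(\mathbf s)=q_1$. Neither the function $\phi$ nor the set $K$ has to be known.

### 3.1 THE LIMITS OF VOLUME PRESERVATION

For this subsection only, we use the setting of Kim et al. [2026]. The mixing is VP, and the blocks have arbitrary dimensions.

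**Proposition 1 (Volume preservation is insufficient).** *Let $\mathbf s=(\mathbf o,\mathbf z_{c_1},\dots,\mathbf z_{c_d})$ with $d\ge2$, and let $p>0$ tend to zero at infinity. There is a VP diffeomorphism $h$ that preserves $\mathbf o$ and $p$ but is not a permutation of blockwise transformations, even if these may depend on $\mathbf o$.*

The model $(g\circ h^{-1},p)$ has the same source density and the same law of $(\mathbf x,\mathbf o)$ as $(g,p)$. No variability condition or graphical constraint can distinguish them. Thus the conclusion of Kim et al. depends essentially on their additional alignment assumptions.

### 3.2 PROBLEM FORMULATION

Nodes $i,j$ are *twins* if $N[i]=N[j]$. This is an equivalence relation. For example, trees with at least three nodes have no distinct twins.

**Definition 2 (Recovery).** *A learned model* recovers the network *if there are a graph isomorphism $\sigma:G\to\hat G$ and symplectic diffeomorphisms $h_T$ such that*

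$$\hat{\mathbf s}_{\sigma(T)}=h_T(\mathbf s_T)\quad\text{for every twin class }T. \tag{2}$$

When there are no distinct twins, Eq. 2 recovers every source separately. It then preserves all conditional independences, so it also determines the Markov equivalence class of a faithful causal DAG.

**Motivating Example** Consider an arm $\mathbf s_1\to\mathbf s_2\to\cdots\to\mathbf s_n$ in which only the first joint is measured. The remaining joints form one dependent block given this measurement. An argument based on conditionally independent blocks separates none of them. We aim to recover every joint, and the chain itself.

## 4 PROPOSED FRAMEWORK

We first treat unknown graphs (Sec. 4.1), then known DAGs with several observed sources (Sec. 4.2), and finally Gaussian momenta (Sec. 4.3). All proofs are in App. B.

### 4.1 IDENTIFIABILITY FROM ONE INTERNAL AUXILIARY

As in Hyvärinen et al. [2019] and Kim et al. [2026], our variability condition concerns the score-curvature vector

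$$\mathbf w_F=(\nabla F,\operatorname{vech}\nabla^2F)\in\mathbb R^W,\qquad W=2n^2+3n.$$

Here it is evaluated within a single distribution. Put $\ell=(W+1)^2$. For an ordered edge $(a,b)$, write $\mathbf s=(\mathbf y,\mathbf r)$, where $\mathbf y=\mathbf s_a$ and $\mathbf r$ contains the other sources. Call a vector in $\mathbb R^W$ *$ab$-active* if it has a nonzero entry at some second derivative taken only in coordinates of $(\mathbf s_a,\mathbf s_b)$.

**Definition 3 (Grid variability).** *A* grid relation *at $(a,b)$ consists of distinct points $\mathbf y_1,\dots,\mathbf y_\ell$, points $\mathbf r_1,\dots,\mathbf r_\ell$ with distinct $b$-components, vectors $\mathbf u_\mu\in\mathbb R^W$, and matrices $B_\nu\in\mathbb R^{W\times W}$, such that for all $\mu,\nu\in[\ell]$ the vector $B_\nu\mathbf u_\mu$ is $ab$-active and*

$$\langle B_\nu\mathbf u_\mu,\ \mathbf w_H(\mathbf y_\mu,\mathbf r_\nu)\rangle=0. \tag{3}$$

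*The energy $H$ has* grid variability *on $G$ if no ordered edge admits a grid relation.*

A grid relation imposes $\ell^2$ equations on fewer than $\ell^2$ parameters. The condition concerns only the true density.

**Theorem 1 (Identifiability from one scalar).** *Suppose the following assumptions hold:*

1. *The true and learned models satisfy Eq. 1 and induce the same law of $\mathbf x$.*
2. *The network $G$ is connected, and $H$ has grid variability on $G$.*
3. *The models share an anchor: $\phi=\hat\phi\circ h$, where $\phi$ is an anchor for $G$ and $\hat\phi$ is an anchor for $\hat G$.*

*Then $|\hat E|\ge|E|$. If equality holds, the learned model recovers the network.*

The true model attains equality. Hence every sparsest model that fits the observations and the anchor satisfies Eq. 2. If $G$ is known, it suffices to require that the learned density be Markov with respect to $G$.

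Grid variability holds for almost every perturbation of any given model, in the spirit of prevalence [Hunt et al., 1992]. Write $\rho_K=\exp(-\|\mathbf s_K\|^2/2)$.

**Proposition 2 (Genericity).** *In (a) and (b), let $\theta$ range over tuples of polynomials of degree at most $7\ell^2$.*

*(a) Let $p_0$ be a positive density whose Markov network is contained in a graph $G$. For Lebesgue-almost every $\theta$, the density*

$$p_\theta\propto p_0\exp\Big(-\sum_{\{a,b\}\in E}\theta_{ab}(\mathbf s_a,\mathbf s_b)\,\rho_{\{a,b\}}\Big)$$

*has Markov network $G$ and grid variability on $G$.*

*(b) Let $\mathcal G$ be a DAG with moral graph $G$, and put $\mathrm{fa}(i)=\{i\}\cup\mathrm{pa}(i)$. Let the conditionals $p_0(\mathbf s_i\mid\mathbf s_{\mathrm{pa}(i)})$ be positive, with all derivatives of at most polynomial growth. The conclusion of (a) holds for the Bayesian network with conditionals*

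$$p_\theta(\mathbf s_i\mid\mathbf s_{\mathrm{pa}(i)})\propto p_0(\mathbf s_i\mid\mathbf s_{\mathrm{pa}(i)})\exp\big(-\theta_i(\mathbf s_{\mathrm{fa}(i)})\,\rho_{\mathrm{fa}(i)}\big).$$

*(c) The conclusion holds almost surely for $H=\frac12\|\mathbf s\|^2+\sum_{\{a,b\}\in E}\psi_{ab}(\mathbf s_a,\mathbf s_b)+\mathrm{const}$, where the $\psi_{ab}$ are independent centered Gaussian processes with kernel $\exp(-\|\mathbf t-\mathbf t'\|^2/2)$.*

The exceptional set does not depend on the mixing, the anchor, or the learned model.

**Proposition 3 (Sharpness).**

*(a) Any symplectic transformations within twin classes that fix the anchor's sources yield a model that fits the same data, shares the anchor, and has $\hat G\subseteq G$.*

*(b) Suppose $G$ is not complete and $p$ tends to zero at infinity. Without an anchor, there is a symplectic model with $\hat p=p$ and the same law of $\mathbf x$ that violates Eq. 2.*

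**Remark 1 (Other anchors).** The data determine several kinds of functions of $\mathbf x$, and each serves as an anchor when it satisfies Definition 1. One is the conditional probability of a noisy binary label of one source. Another is the log-likelihood ratio of an environment in which one mechanism changes. A third is a single coordinate of $\mathbf x$ that responds only to one source, in which case no separate auxiliary is needed.

### 4.2 GRAPH-GUIDED VARIABLE SELECTION

Now let the DAG $\mathcal G$ be known, and let the sources indexed by $O$ be fully observed. Write $O^-=[n]\setminus O\ne\emptyset$ and $\mathbf z=\mathbf s_{O^-}$. Kim et al. [2026] search over subsets $C\subseteq O$ and group the hidden nodes into components of d-connection given $C$. Ancestral sets are the standard tool for such separation problems [Tian et al., 1998], and here they make the search unnecessary.

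Let $A$ consist of $O^-$ and its ancestors. Let $G_A$ be the moral graph of the DAG induced on $A$.

**Corollary 1 (Observed but unselected sources).** *Suppose the following assumptions hold:*

1. *Assumption 1 of Thm. 1 holds, both densities factorize over $\mathcal G$, and $\hat{\mathbf s}_O=\mathbf s_O$.*
2. *The graph $G_A$ is connected and contains an observed node. The marginal energy of $\mathbf s_A$ is smooth and has grid variability on $G_A$.*

*Then $\hat{\mathbf z}$ is a function of $\mathbf z$ alone. The blocks $T\cap O^-$, for the twin classes $T$ of $G_A$, are identified up to permutation and invertible transformations. For every $C\subseteq O$, these blocks refine the components of d-connection given $C$.*

The first conclusion is App. Assumption 3 of Kim et al., which is now derived from the model.

### 4.3 SCALAR SOURCES WITH GAUSSIAN MOMENTA

Newtonian equilibrium ensembles and Hamiltonian Monte Carlo use energies of the form

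$$H(\mathbf q,\mathbf v)=V(\mathbf q)+\tfrac12\|\mathbf v\|^2. \tag{4}$$

The scalar sources $\mathbf q$ may follow any Bayesian or Markov network. Grid variability fails for these energies because $\partial_{v_a}\partial_{v_b}H=0$ for $a\neq b$. A separate argument gives explicit conditions.

Put $L_0=\{1\}$ and $L_{j+1}=N[L_j]$.

**Theorem 2 (Identifiability with Gaussian momenta).** *Suppose the following assumptions hold:*

1. *Assumption 1 of Thm. 1 holds, both energies have the form of Eq. 4, and $\hat q_1=q_1$.*
2. *The network $G$ is connected. For each $j$ with $L_j\ne[n]$ and a dense set of values of $\mathbf q_{[n]\setminus L_j}$, the vectors $(\partial_a\partial_iV(\mathbf q))_{a\in L_{j+1}\setminus L_j}$ span $\mathbb R^{L_{j+1}\setminus L_j}$ as $i\in L_j$ and $\mathbf q_{L_j}$ vary.*

*Then $\hat{\mathbf q}=Q\mathbf q+\mathbf c$ and $\hat{\mathbf v}=Q\mathbf v$ for a constant orthogonal matrix $Q$ and a constant vector $\mathbf c$.*

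*Suppose also that the functions $\partial_i\partial_jV$, for $i\le j$ with $j\in N[i]$, are linearly independent. Then the conclusion of Thm. 1 holds. In particular, if $|\hat E|=|E|$ and $G$ has no distinct twins, $Q$ is a signed permutation matrix.*

## 5 WORKED EXAMPLES

**An arm with one measured angle** A chain with $n\ge3$ nodes has no distinct twins. For generic mechanisms, Thm. 1 recovers the chain and all $n$ joints from $\mathbf x$ and $q_1$.

**An observed collider** Let $\mathbf s_1\leftarrow\mathbf s_4\to\mathbf s_3$ and $\mathbf s_1\to\mathbf s_2\leftarrow\mathbf s_3$, with $O=\{2,4\}$. This is the configuration that Kim et al. [2026] treat experimentally, outside their theorem. Here $G_A$ is the path $1-4-3$. Cor. 1 generically identifies $\mathbf s_1$ and $\mathbf s_3$ separately.

**An explicit model on every connected graph** Take

$$V(\mathbf q)=\tfrac12\|\mathbf q\|^2+\sum_{\{a,b\}\in E}e^{q_aq_b}+\mathrm{const}.$$

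On an edge, $\partial_a\partial_iV=(1+q_aq_i)e^{q_aq_i}$. When the values $q_a$ are distinct, these are linearly independent functions of $q_i$. This gives Assumption 2 of Thm. 2.

In a linear combination $\sum\lambda_{ij}\partial_i\partial_jV$, the coefficient of $e^{q_aq_b}$ is $\lambda_{aa}q_b^2+\lambda_{bb}q_a^2+\lambda_{ab}(1+q_aq_b)$. These exponentials and the constant function are linearly independent over polynomials, so the combination vanishes only if all $\lambda_{ij}=0$. Both parts of Thm. 2 therefore apply.

**Why variability is needed** Take $V=\frac12\mathbf q^\top P\mathbf q+\mathrm{const}$ with $P$ positive definite. Householder reduction gives an orthogonal $Q$ that fixes the first coordinate and makes $QPQ^\top$ tridiagonal. The symplectic map $(\mathbf q,\mathbf v)\mapsto(Q\mathbf q,Q\mathbf v)$ preserves $q_1$ and turns the network into a subgraph of a path. Thus the sparsest-network criterion fails for these Gaussian models on every connected graph other than a path.

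## 6 CONCLUSION

Internal auxiliaries do not identify hidden sources under volume preservation alone. Under symplectic mixing, one observed scalar generically identifies a connected latent network of any size, up to transformations within twin classes. The environments that other identifiability arguments require are supplied by the sources themselves, each varying the conditional law of its neighbors.

# Supplementary Material

## A DISCUSSION

**Scope of the Mixing Assumption** Symplectic mixing is more restrictive than VP mixing. The observation must carry momentum information in canonical coordinates, so static images of positions are not covered. The results concern population distributions and give no finite-sample or optimization guarantees. The constants $\ell$ and $7\ell^2$ are not optimized.

**Open Questions** The ambiguity within twin classes is exact for Markov networks. A DAG imposes further constraints that may separate some twins, as Cor. 1 illustrates, and we do not characterize all such cases. We also do not know whether, without an anchor, energy-dependent time shifts like those in the proof of Prop. 3(b) are generically the only additional ambiguity.

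## B THEORETICAL ANALYSIS

### B.1 SYMPLECTIC REPARAMETERIZATIONS

**Lemma 1.** *Under Assumption 1 of Thm. 1:*

*(a) $h$ is a symplectic diffeomorphism of $\mathbb R^{2n}$, and $H=\hat H\circ h$.*

*(b) At every point, $M_{ki}=0$ if and only if $(M^{-1})_{ik}=0$.*

*(c) If $\hat{\mathbf s}_O=\mathbf s_O$, the other learned sources do not depend on $\mathbf s_O$.*

*Proof.* (a) The images of $g$ and $\hat g$ are closed, so both equal the support of $\mathbf x$. Hence $h$ is a diffeomorphism. Substituting $g=\hat g\circ h$ into Eq. 1 gives $M^\top\Omega M=\Omega$. Thus $|\det M|=1$, and $p=\hat p\circ h$.

(b) We have $M^{-1}=\Omega^{-1}M^\top\Omega$, so $(M^{-1})_{ik}=\Omega_1^{-1}M_{ki}^\top\Omega_1$.

(c) For $i\in O$ and $k\notin O$, we have $(M^{-1})_{ik}=\partial\mathbf s_i/\partial\hat{\mathbf s}_k=0$. Apply (b). □

We say that *support exclusion* holds at a point if

$$M_{ki}\neq0,\quad M_{lj}\ne0,\quad j\in N[i]\quad\Longrightarrow\quad l\in\hat N[k]. \tag{5}$$

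**Lemma 2.** *If support exclusion holds on a dense set, then $|\hat E|\ge|E|$, and equality implies Eq. 2.*

*Proof.* Failure of Eq. 5 is an open condition, so it holds everywhere. Fix a point. Any $t$ block columns of $M$ have rank $2t$, so their nonzero blocks meet at least $t$ block rows. Hall's theorem gives a permutation $\sigma$ with $M_{\sigma(i)i}\ne0$ for all $i$. By Eq. 5, $\sigma$ maps edges to edges. Hence $|\hat E|\ge|E|$.

Suppose equality holds. Then $\sigma$ is an isomorphism, and we relabel the learned nodes so that it is the identity. Taking $l=j$ in Eq. 5 gives

$$M_{ki}\ne0\ \Longrightarrow\ N[i]\subseteq N[k].$$

By transitivity of inclusion, the block matrices with this property form an algebra containing the identity. By the Cayley–Hamilton theorem, it contains $M^{-1}$. If $M_{ki}\ne0$, Lemma 1(b) gives $(M^{-1})_{ik}\ne0$, and hence $N[k]\subseteq N[i]$. So $i$ and $k$ are twins.

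Return to the original labels. At each point, $M$ maps the coordinate subspace of each twin class of $G$ isomorphically onto that of a twin class of $\hat G$. This matching is locally constant, because a nonzero block remains nonzero nearby. It is therefore constant on $\mathbb R^{2n}$. Thus $h$ is a product of maps $h_T$, and each is a symplectic diffeomorphism because $h$ is. □

### B.2 PROOF OF THEOREM 1

For a function $f$, let $X_f=\Omega\nabla f$ be its Hamiltonian vector field, viewed also as a differential operator. Its $i$-th block is $\Omega_1\nabla_if$. Thus $X_f$ moves exactly those sources on which $f$ depends.

The identity $M^\top\Omega M=\Omega$ implies $M\Omega M^\top=\Omega$. Consequently,

$$f=\hat f\circ h\quad\Longrightarrow\quad MX_f=X_{\hat f}\circ h. \tag{6}$$

Hamiltonian vector fields may therefore be computed in either coordinate system. Suppose $f$ depends only on $\hat{\mathbf s}_K$ and $e$ only on $\hat{\mathbf s}_L$, where $K\cap L=\emptyset$. Computing in learned coordinates shows that $X_f$ and $X_e$ commute. If, in addition, no edge of $\hat G$ joins $K$ and $L$, then

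$$X_fX_eH=X_eX_fH=0. \tag{7}$$

In that case we call $f$ and $e$ *separated*.

The next lemma is the main step. We write $X_{ab}$ for the components of a vector field $X$ along $(\mathbf s_a,\mathbf s_b)$.

**Lemma 3 (Transport across an edge).** *Let $H$ have grid variability on $G$, and let $\{a,b\}\in E$. On an open box $U$, suppose $\nabla_af\equiv0$ and $\nabla_bf$ vanishes nowhere. Let $X,Y$ be vector fields on $U$ that commute with $X_f$ and satisfy $XYH=0$. Then at every point of $U$, either $X_{ab}=0$ or $Y_{ab}=0$.*

*Proof.* Suppose both are nonzero at $(\mathbf y^*,\mathbf r^*)$. Shrink $U$ so that they are nonzero throughout. Define $\mathbf c:U\to\mathbb R^W$ by

$$XYF=\langle\mathbf c,\mathbf w_F\rangle\quad\text{for all smooth }F.$$

The second-order entries of $\mathbf c$ in $(\mathbf s_a,\mathbf s_b)$ are the coefficients of the polynomial $\boldsymbol\zeta\mapsto(X_{ab}\cdot\boldsymbol\zeta)(Y_{ab}\cdot\boldsymbol\zeta)$. A product of nonzero linear forms is nonzero, so $\mathbf c$ is $ab$-active on $U$.

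Since $f$ does not depend on $\mathbf y$, the local flow of $X_f$ has the form $\Phi_t(\mathbf y,\mathbf r)=(\mathbf y,\varphi_t(\mathbf r))$. Put $\gamma(t)=\varphi_t(\mathbf r^*)$. The chain rule gives

$$\mathbf w_{F\circ\Phi_t}(\mathbf y,\mathbf r^*)=B(t)^\top\mathbf w_F(\mathbf y,\gamma(t)).$$

The matrix $B(t)$ involves only the first two derivatives of $\varphi_t$ at $\mathbf r^*$. In particular, it does not depend on $\mathbf y$ or $F$.

Because $X$ and $Y$ commute with $X_f$, we have $(XYF)\circ\Phi_t=XY(F\circ\Phi_t)$ near $(\mathbf y^*,\mathbf r^*)$ for small $t$. Evaluating at $(\mathbf y,\mathbf r^*)$ gives

$$\langle\mathbf c(\mathbf y,\gamma(t)),\mathbf w_F(\mathbf y,\gamma(t))\rangle=\langle B(t)\mathbf c(\mathbf y,\mathbf r^*),\mathbf w_F(\mathbf y,\gamma(t))\rangle.$$

The value of $\mathbf w_F$ at a point is arbitrary, so

$$\mathbf c(\mathbf y,\gamma(t))=B(t)\,\mathbf c(\mathbf y,\mathbf r^*). \tag{8}$$

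The $b$-component of $\gamma'(0)$ is $\Omega_1\nabla_bf\neq0$. We can therefore choose small times $t_1,\dots,t_\ell$ such that the points $\mathbf r_\nu=\gamma(t_\nu)$ have distinct $b$-components. Choose distinct $\mathbf y_1,\dots,\mathbf y_\ell$ near $\mathbf y^*$, and set $\mathbf u_\mu=\mathbf c(\mathbf y_\mu,\mathbf r^*)$ and $B_\nu=B(t_\nu)$. By Eq. 8 and $XYH=0$, these data form a grid relation, a contradiction. □

*Proof of Theorem 1.* Let $\mathcal F$ consist of $\phi$ and the $2n$ scalar coordinates of $h$. For $f\in\mathcal F$ and $i\in[n]$, the boundary of the open set $\{\nabla_if\ne0\}$ is closed and nowhere dense. Every point outside these finitely many boundaries lies in an open box $U$ on which each $\nabla_if$ vanishes either everywhere or nowhere. By Lemma 2, it suffices to prove support exclusion on such a box.

Let $S(f)=\{i:\nabla_if\ne0\text{ on }U\}$. This set is nonempty for every $f\in\mathcal F$, by invertibility of $M$ and Definition 1. Call $f$ *partial* if $S(f)\ne[n]$. The anchor $\phi$ is partial.

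**Step 1.** *If $f,e\in\mathcal F$ are separated and one is partial, then $S(f)$ and $S(e)$ are disjoint and no edge of $G$ joins them. In particular, both are partial.*

Apply Lemma 3 with $X=X_f$ and $Y=X_e$, using Eq. 7. If an edge has exactly one endpoint in $S(f)$, then neither endpoint lies in $S(e)$. The same holds with $f$ and $e$ exchanged.

Hence every neighbor of a node in $S(f)\cap S(e)$ lies in this intersection. Since $G$ is connected, the intersection is empty or equals $[n]$. The latter is impossible because one function is partial. An edge joining the two disjoint sets would have exactly one endpoint in $S(f)$ and the other in $S(e)$, which we have excluded.

**Step 2.** *Some partial $f_0\in\mathcal F$ is a function of a single learned source $\hat{\mathbf s}_{k_0}$.*

Let $\hat\phi$ depend only on $\hat{\mathbf s}_K$, with $K$ as in Definition 1. If $|K|=1$, take $f_0=\phi$. Otherwise choose $k_0\notin\hat N[K]$, and let $f_0$ be a coordinate of $\hat{\mathbf s}_{k_0}$. It is separated from $\phi$, so it is partial by Step 1.

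**Step 3.** *If $l\notin\hat N[k]$, and $f,e$ are coordinates of $\hat{\mathbf s}_k,\hat{\mathbf s}_l$ respectively, then $f$ or $e$ is partial.*

If $k=k_0$, then $e$ is separated from $f_0$, and Step 1 applies. The case $l=k_0$ is symmetric. Otherwise $X_f$ and $X_e$ both commute with $X_{f_0}$. By connectivity, there is an edge $\{a,b\}$ with $a\notin S(f_0)$ and $b\in S(f_0)$. Apply Lemma 3 to the function $f_0$, with $X=X_f$ and $Y=X_e$. It shows that $S(f)$ or $S(e)$ omits $a$ and $b$.

By Steps 3 and 1, whenever $l\notin\hat N[k]$, the true sources on which $\hat{\mathbf s}_k$ and $\hat{\mathbf s}_l$ depend in $U$ form disjoint, nonadjacent sets. This is Eq. 5. □

### B.3 PROOF OF PROPOSITION 2

The *2-jet* of a function at a point consists of its value, gradient, and Hessian. Polynomials of degree less than $3k$ realize arbitrary 2-jets at $k$ distinct points. To see this, fix one point. For each other point, take the cube of an affine function that vanishes there but not at the fixed point. Multiplying their product by a quadratic gives any 2-jet at the fixed point and zero 2-jets at the others. Summing proves the claim. The same holds for these polynomials multiplied by any fixed positive smooth function.

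**Part (a).** Fix an ordered edge $(a,b)$. Let $\Lambda$ be the set of data $(\mathbf y_\mu,\mathbf r_\nu,\mathbf u_\mu,B_\nu)$ that satisfy the distinctness and activity requirements of Definition 3. It is open in a Euclidean space, and

$$\dim\Lambda=\ell(2n+W+W^2)<\ell^2.$$

Let $\Theta$ be the parameter space. Define the smooth map $\mathcal R:\Theta\times\Lambda\to\mathbb R^{\ell^2}$ by the left-hand sides of Eq. 3 for $H_\theta=-\log p_\theta$.

We claim that $\partial_\theta\mathcal R$ is surjective everywhere. The $\ell^2$ grid points have distinct projections onto $(\mathbf s_a,\mathbf s_b)$. A variation $\delta$ of $\theta_{ab}$ changes the energy by $\delta\rho_{\{a,b\}}$, up to a constant. Fix $(\mu,\nu)$, and choose this function to have zero 2-jet at all other projected points. At the remaining point, give it zero gradient and a Hessian that pairs nontrivially with $B_\nu\mathbf u_\mu$. Activity makes this possible. Only entry $(\mu,\nu)$ of $\mathcal R$ changes, which proves the claim.

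Thus $\mathcal R^{-1}(0)$ is empty or a smooth manifold of dimension $\dim\Theta+\dim\Lambda-\ell^2<\dim\Theta$. Its projection onto $\Theta$ has measure zero. A finite union over ordered edges gives grid variability for almost every $\theta$.

The Markov network of $p_\theta$ is contained in $G$. If an edge $\{a,b\}$ were missing, the identity $\partial_{q_a}\partial_{q_b}H_\theta=0$ would give a grid relation. Hence the network equals $G$.

**Part (b).** The normalizer of the $i$-th conditional is

$$1+\int p_0(\mathbf s_i\mid\mathbf s_{\mathrm{pa}(i)})\big(e^{-\theta_i\rho_{\mathrm{fa}(i)}}-1\big)\,d\mathbf s_i.$$

Every derivative of the integrand is bounded by a polynomial times a Gaussian in $\mathbf s_i$, locally uniformly in the other variables. Hence $H_\theta(\mathbf s)$ is jointly smooth, as are the conditional expectations below. It remains to prove surjectivity of $\partial_\theta\mathcal R$.

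The moral edge $\{a,b\}$ lies in some family $\mathrm{fa}(i)$. Write its variables as $(\mathbf t,\mathbf t')=(\mathbf s_i,\mathbf s_{\mathrm{pa}(i)})$, and put $\rho=\rho_{\mathrm{fa}(i)}$. The grid projects to $\ell^2$ distinct points $(\mathbf t_j,\mathbf t'_j)$. The derivative of the energy along a variation $\delta$ of $\theta_i$ is

$$\dot H=\delta\rho-\mathbb E_\theta[\delta\rho\mid\mathbf t'].$$

Choose $\delta_1$ so that $\delta_1\rho$ has any prescribed 2-jets at these points. Put $\beta(\mathbf t)=\prod_j\|\mathbf t-\mathbf t_j\|^4$. Since $\mathbb E_\theta[\beta\rho\mid\mathbf t']>0$, there is a polynomial $R(\mathbf t')$ of degree less than $3\ell^2$ such that

$$\mathbb E_\theta[\delta_1\rho\mid\mathbf t']-R(\mathbf t')\,\mathbb E_\theta[\beta\rho\mid\mathbf t']$$

has zero 2-jet at every $\mathbf t'_j$. Take $\delta=\delta_1-\beta R$, which has degree at most $7\ell^2$. Both $\beta R\rho$ and $\mathbb E_\theta[\delta\rho\mid\mathbf t']$ have zero 2-jets at the projected points. So $\dot H$ has the prescribed 2-jets, and the argument of (a) applies.

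**Part (c).** Each process has the expansion

$$\psi(\mathbf t)=e^{-\|\mathbf t\|^2/2}\sum_\alpha\xi_\alpha\frac{\mathbf t^\alpha}{\sqrt{\alpha!}},$$

with independent standard normal coefficients. The series defines an entire function almost surely. The density can almost surely be normalized, because $\mathbb E\exp(-\sum\psi_{ab})=e^{|E|/2}$ at every point.

For a compact subset of $\Lambda$, the energies admitting a relation with data in that subset form a closed set under locally uniform $C^2$ convergence. Failure of grid variability is therefore a measurable event. Condition on all coefficients of degree greater than $7\ell^2$. The remaining coefficients have a Lebesgue density, so (a) gives conditional probability zero of failure. □

### B.4 PROOFS OF PROPOSITIONS 1 AND 3

We use the following observation. Suppose there are at least two blocks, and a permutation of blockwise maps equals the identity outside a compact set. Then it is the identity. Indeed, varying one block far from the origin shows that the permutation fixes that block. Fixing one block and sending another to infinity then shows that each block map is the identity.

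Suppose $p$ tends to zero at infinity. Choose $\chi\in C_c^\infty((0,\infty))$ such that $F=\chi\circ p$ is not identically zero. Then $F$ has compact support, so none of its first partial derivatives vanishes identically.

*Proof of Proposition 1.* Choose scalar coordinates $u,u'$ from two different hidden blocks, and put

$$X=(\partial_{u'}F)\,\partial_u-(\partial_uF)\,\partial_{u'}.$$

This field is nonzero, compactly supported, and divergence-free. It annihilates $p$ and $\mathbf o$. For small $t>0$, its time-$t$ flow is a VP diffeomorphism other than the identity, and it preserves both. By the observation, applied at a value of $\mathbf o$ where the flow is nontrivial, it is not a permutation of blockwise maps. □

*Proof of Proposition 3.* (a) Let $h$ be the product of the transformations, and take the model $(g\circ h^{-1},p\circ h^{-1})$. If $l\notin N[k]$, the twin classes of $k$ and $l$ are distinct and no edge joins them. The chain rule gives $\nabla_k\nabla_l(H\circ h^{-1})=0$. Hence $\hat G\subseteq G$. The anchor is unchanged and remains local.

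(b) For small $t>0$, the time-$t$ flow $h$ of $X_F$ is symplectic, preserves $p$, is compactly supported, and is not the identity. A non-complete graph has at least two twin classes. By the observation, the model $(g\circ h^{-1},p)$ violates Eq. 2. □

### B.5 PROOF OF COROLLARY 1

Lemma 1(c) shows that $\hat{\mathbf z}$ depends only on $\mathbf z$. Every node outside $A$ is observed, so $h$ restricts to a symplectic diffeomorphism of $\mathbf s_A$ that relates the two marginal densities. Both marginals factorize over the DAG induced on $A$. Their Markov networks are therefore contained in $G_A$, and grid variability makes the true network equal to $G_A$.

Apply Thm. 1 to these marginals, with a coordinate of an observed node in $A$ as the anchor. Each learned twin class depends on one true twin class $T$. Its hidden part depends only on $\mathbf z$, and hence only on $\mathbf s_{T\cap O^-}$. These block maps are invertible because $\mathbf z\mapsto\hat{\mathbf z}$ is.

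For the last claim, let $i,j\in O^-$ be distinct twins of $G_A$, and fix $C\subseteq O$. If they are adjacent in $\mathcal G$, they are d-connected given $C$. Otherwise they have a common child $c\in A$. There is a directed path, possibly of length zero, from $c$ to some $k\in O^-$. If this path meets $C$, then $i\to c\leftarrow j$ is open. If it does not, both $i$ and $j$ have open directed paths to $k$. In each case $i$ and $j$ lie in the same component. □

### B.6 PROOF OF THEOREM 2

We recall a classical fact, with its proof.

**Lemma 4.** *A smooth function $\eta:\mathbb R^n\to\mathbb R$ with $\|\nabla\eta\|\equiv1$ is affine.*

*Proof.* Its gradient flow exists for all real times. Differentiating $\|\nabla\eta\|^2=1$ twice shows that the Hessian $P$ satisfies $\dot P=-P^2$ along each flow line. A nonzero eigenvalue $\lambda$ of $P(0)$ evolves as $\lambda/(1+\lambda t)$ and blows up at a finite time. Hence $P\equiv0$. □

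By Eq. 6, the Poisson bracket $\{f,e\}=\sum_i(\partial_{q_i}f\,\partial_{v_i}e-\partial_{v_i}f\,\partial_{q_i}e)$ can be computed in either coordinate system. Call node $i$ *positional* if $q_i=\eta_i(\hat{\mathbf q})$ for some function $\eta_i$. For such a node, Eq. 4 in the two models gives

$$v_i=\{q_i,H\}=\nabla\eta_i(\hat{\mathbf q})\cdot\hat{\mathbf v}.$$

For positional nodes $i,j$, it follows that

$$\nabla\eta_i\cdot\nabla\eta_j=\{q_i,v_j\}=\delta_{ij}. \tag{9}$$

By Lemma 4, the functions $\eta_i$ are affine, with orthonormal gradients.

We show by induction that all nodes in $L_j$ are positional. This holds for $L_0$ by assumption. Suppose it holds for $L=L_j\ne[n]$. By Eq. 9, a change of learned coordinates $(\hat{\mathbf q},\hat{\mathbf v})\mapsto(Q'\hat{\mathbf q}+\mathbf c',Q'\hat{\mathbf v})$, with $Q'$ orthogonal, achieves $\hat{\mathbf s}_L=\mathbf s_L$. This change is symplectic, and it preserves Eq. 4 and the set of positional nodes.

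Use primes for the sources outside $L$. By Lemma 1(c), $\hat{\mathbf s}'$ is a diffeomorphic function of $\mathbf s'$ alone. Equality of the energies reads

$$V(\mathbf q_L,\mathbf q')+\tfrac12\|\mathbf v'\|^2=\hat V(\mathbf q_L,\hat{\mathbf q}')+\tfrac12\|\hat{\mathbf v}'\|^2.$$

Take $(\mathbf q_L,\hat{\mathbf s}')$ as independent variables. Differentiating in $q_i$ for $i\in L$, and then in $\hat v_k$ for $k\notin L$, gives

$$\sum_{a\in L_{j+1}\setminus L}\partial_a\partial_iV(\mathbf q_L,\mathbf q')\,\frac{\partial q_a}{\partial\hat v_k}=0.$$

The factors $\partial q_a/\partial\hat v_k$ do not depend on $i$ or $\mathbf q_L$. Assumption 2 makes them vanish on a dense set, and hence everywhere. Also, $q_a$ does not depend on $\hat{\mathbf v}_L$. Thus every node in $L_{j+1}$ is positional.

By connectivity, all nodes are positional. Eq. 9 and the formula for $v_i$ now give $\hat{\mathbf q}=Q\mathbf q+\mathbf c$ and $\hat{\mathbf v}=Q\mathbf v$ in the original learned coordinates.

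For the second claim, let $l\notin\hat N[k]$. Then

$$0=\partial_k\partial_l\hat V=\sum_iQ_{ki}Q_{li}\,\partial_i^2V+\sum_{\{i,j\}\in E}(Q_{ki}Q_{lj}+Q_{kj}Q_{li})\,\partial_i\partial_jV.$$

By linear independence, every coefficient vanishes. If $Q_{ki}\ne0$, the first sum gives $Q_{li}=0$. The second then gives $Q_{lj}=0$ for every neighbor $j$ of $i$. Since $M_{ki}=Q_{ki}I_2$, this is support exclusion, and Lemma 2 applies. If all twin classes are singletons and $|\hat E|=|E|$, the orthogonal matrix $Q$ has one nonzero entry in each row. It is therefore a signed permutation matrix. □
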